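# Data Forging with Adversarial Perturbations: Valid Mini-Batches Reproduce Gradients to Exponential Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor can check a claimed training set by recomputing recorded gradient steps. Data forging defeats this check by presenting a different mini-batch with the same gradient. Known forgeries are either too inaccurate to pass or use real-valued data outside the input domain. Suliman et al. (2025) conjectured that forging with 8-bit pixels and one-hot labels is computationally infeasible, even for logistic regression. We give a polynomial-time forger for high-dimensional logistic regression and for fixed-depth fully connected ReLU networks, under a deterministic condition on the weights. It changes unrelated images by at most 8/255 per pixel. For a batch with small loss, it reaches error $\varepsilon$ with a batch size logarithmic in $1/\varepsilon$, whereas the previous guarantee needs order $\varepsilon^{-2}$. For random batches with noisy labels, no bound on the loss is needed. We also show that, in exact real arithmetic, a nondegenerate batch for logistic regression has no forgery with zero error. Thus, at zero tolerance there is nothing to find, while at exponentially small tolerances forgeries can be found efficiently.

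## 1 Introduction

A training log lists checkpoints and the mini-batches that produced them. Replaying such a log has been proposed as a way to certify how a model was trained (Jia et al., 2021). Thudi et al. (2022) observed that a log need not identify the data.

> **Definition 1.1 (Data forging; Thudi et al., 2022; Suliman et al., 2025).** Fix a checkpoint $\theta$ and a mini-batch $\mathcal B$. An *$\varepsilon$-forgery* of $\mathcal B$ is a different mini-batch of the same size whose average gradient at $\theta$ is within Euclidean distance $\varepsilon$ of that of $\mathcal B$. It is *valid* if its pixels lie on the allowed grid and its labels are one-hot.

A model owner who can forge can deny having used a record, or claim to have unlearned it, without changing the model.

How serious this is depends on $\varepsilon$. Suliman et al. (2025) measured honest single-precision replay errors of about $10^{-8}$ to $10^{-6}$, often several orders of magnitude below the errors of existing attacks. They showed that the gradient equations can have infinitely many real solutions. They conjectured that finding a valid one "may be computationally infeasible, even for relatively simple linear models such as logistic regression." The conjecture is phrased for exact solutions, while their verification game accepts any forgery below a tolerance. We treat both versions.

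Our starting point is the analysis of learning from adversarial perturbations by Kumano et al. (2024). There, one small perturbation, itself a weighted sum of training samples, is added to many unrelated inputs. The inputs largely cancel and the perturbation accumulates. We turn this approximate effect into an exponentially accurate one on a discrete domain. Our contributions are the following.

- We construct valid $\varepsilon$-forgeries of low-loss batches from small perturbations of unrelated images. Logistic regression in dimension $d$ needs a batch of size $O(\log(d/\varepsilon))$, and a binary classifier with $m$ hidden neurons needs $O(m\log(d/\varepsilon))$. At any fixed depth, the size is polynomial in the width.
- We forge random batches with noisy labels without assuming small loss. As the batch grows, all but a vanishing fraction of the forgery consists of unmodified fresh samples.
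- We show that the two batch sizes above are optimal for a forger that can hit all small targets. We also show that zero error is impossible for nondegenerate batches in logistic regression.

## 2 Related Work

Thudi et al. (2022) forge by resampling natural data. Their guarantee comes from concentration and needs a batch size of order $\varepsilon^{-2}$. To our knowledge, it is the best previous guarantee for replacing a whole batch with valid data. Kong et al. (2023) applied forging to membership inference. On the negative side, Baluta et al. (2023) gave conditions that rule out exact fixed-point forgeries drawn from a given dataset. Dixit et al. (2025) proved that forging sets have small volume, and arXiv:2612.23851 sharpened these bounds and extended them to several steps. These results do not exclude an efficient construction of new examples.

The closest attack is that of Zhang et al. (2022). They optimize real-valued perturbations to spoof a training log, and they use perturbations to make gradients small. They do not prove that the optimization reaches a prescribed error. Gradient matching also appears in data poisoning (Geiping et al., 2021; Farhadkhani et al., 2022; Bouaziz et al., 2024).

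Ilyas et al. (2019) discovered learning from adversarial perturbations, and Kumano et al. (2024) explained it for one-hidden-layer networks. Neither considers forging. We borrow three further ideas. Small perturbations can move logits and hidden states far in high dimension (Goodfellow et al., 2015; Sabour et al., 2016). Rounding can be done by walking in a null space (Beck and Fiala, 1981). Feeding errors back through geometrically decreasing weights gives exponential accuracy with a coarse quantizer (Daubechies et al., 2006).

## 3 Preliminary

### 3.1 Settings

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\tilde x=(x,1)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The standard basis vectors are $e_j$, and $e_0:=0$. The letter $C$ denotes a constant that depends only on $L$ and $\beta$ below and may change between lines. The numbered constants $C_0,C_1,C_2$ are fixed and also depend only on $L$ and $\beta$.

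**Network.** An example $(x,y)$ is valid if $x\in\{0,1/Q,\dots,1\}^d$ and $y\in\{0,\dots,K\}$. For 8-bit images, $Q=255$. The network has $L\ge0$ hidden layers and widths $d\ge m_1\ge\dots\ge m_{L+1}=K$:
$$z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\,\mathrm{ReLU}(z_l)+b_{l+1},\qquad f(x)=z_{L+1}.$$
Put $m:=m_1$. Class $0$ has logit zero; a network with $K+1$ outputs takes this form after subtracting one output from the others. Logistic regression is the case $L=0$, $K=1$.

**Gradient.** Let $p(x)$ be the softmax distribution and $\ell(x,y)=-\ln p_y(x)$. The gradient with respect to all weights and biases is
$$g(x,y)=\sum_{k=1}^K r_k\nabla_\theta f_k(x),\qquad r_k=p_k(x)-\mathbb 1[y=k].$$
It is computed by backpropagation with gates $s_l=\mathbb 1[z_l>0]$.

**Checkpoint.** We require that many weak pixels together can control the network.

> **Assumption 3.1.** For some $\beta\ge1$, $\omega>0$, and a known set of pixels $I\subseteq[d]$, the following hold.
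>
> (a) Every bias has absolute value at most $\beta$. Any $m$ or fewer columns of $W_1$ form a matrix of norm at most $\beta$.
>
> (b) Any $m$ or fewer columns indexed by $I$ form a matrix of norm at most $\omega$. For every unit vector $v$, $\sum_{i\in I}|(W_1^\top v)_i|\ge\sqrt m/\omega$.
>
> (c) For $l\in[L]$, $\|W_{l+1}\|\le\beta$. For every unit vector $v$ and $j\in[m_l]$, $\sum_{i\ne j}\max\{(W_{l+1}^\top v)_i,0\}\ge\sqrt{m_l}/\beta$.

For logistic regression with weight vector $w$, this says that the parameters are bounded and $\sum_{i:|w_i|\le\omega}|w_i|\ge1/\omega$. The assumption does not refer to how $\theta$ was obtained. The next result gives one family of checkpoints that satisfy it (Appendix A).

> **Proposition 3.2 (Checkpoints around a Gaussian initialization).** Put $m_0=d$. For $l\in[L+1]$, let $m_{l-1}\ge400m_l$, and let $W_l^0$ have independent $\mathcal N(0,1/m_{l-1})$ entries. With probability at least $1-1/d-2\sum_{l=0}^{L}e^{-m_l/200}$, Assumption 3.1 holds with
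> $$\beta=25,\qquad I=[d],\qquad\omega=5\sqrt{m\ln d/d}$$
> for every checkpoint such that each column of $W_1-W_1^0$ has norm at most $1/(100\sqrt d)$, $\|W_l-W_l^0\|\le1/200$ for $l\ge2$, and all biases lie in $[-25,25]$.

Finally, we fix the precision and the images available to the forger.

> **Setting 3.3.** Assumption 3.1 holds. An integer $T\ge\ln(4d)$ and a number $\rho\in(0,1/4]$ satisfy
> $$C_0\,T\,\omega\sqrt{\ln(2m)}\le\rho.\tag{1}$$
> The tolerance is $\varepsilon:=C_0d^2e^{-T}$, and the perturbation budget is $\alpha:=4/Q+\rho<1/2$. An input $x$ is *moderate* if $\|W_1x+b_1\|\le\beta T\sqrt m$. A *decoy* is any moderate point of $[\alpha,1-\alpha]^d$.

For $Q=255$ and $\rho=4/255$, the budget is $8/255$. In Proposition 3.2, Ineq. (1) allows $T$ up to order $\rho\sqrt{d/m}/\ln d$. At that initialization, any fixed image is moderate with probability at least $1-e^{-T^2/2}$. Decoys can therefore be noise or unrelated photographs with slightly reduced contrast.

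### 3.2 Accumulation of a Common Perturbation

Kumano et al. (2024) use the following identity for inputs $X_n$, signs $y_n$, weights $\lambda_n>0$, and a common perturbation $\eta$:
$$\sum_n\lambda_ny_n(X_n+y_n\eta)=\underbrace{\sum_n\lambda_ny_nX_n}_{\text{decoys}}+\underbrace{\Big(\sum_n\lambda_n\Big)\eta}_{\text{perturbation}}.\tag{2}$$
For them, the left side is the normal vector of a learned decision boundary. A logistic gradient has the same form, with
$$\lambda_n=\lambda(u_n),\qquad\lambda(u):=1/(1+e^u),$$
where $u_n$ is the margin of the $n$-th example.

One cannot simply solve Eq. (2) for $\eta$. The weights depend on $\eta$, rounding to the grid destroys the equality, and in a network the gates change too. Our construction uses the first of these difficulties to overcome the second. An adversarial perturbation can set the margin, so the forger can choose weights of order $1,e^{-1},e^{-2},\dots$. Each pair of examples then corrects the rounding error of the preceding pair.

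## 4 Theoretical Results

### 4.1 Gradients as Weighted Sums of Samples

We first write the gradient of a network as a list of weighted sums of inputs. A *cell* is a tuple $c=(k,j_1,\dots,j_L)$ with $k\in[K]$ and $0\le j_l\le m_l$. Its gates are $s_l=\mathbf 1-e_{j_l}$, so at most one neuron per layer is off. The number of cells is
$$M:=K\prod_{l=1}^L(m_l+1).$$

For $v\in\mathbb R^{d+1}$, run the network on the first $d$ coordinates of $v$, with these gates frozen and all biases multiplied by $v_{d+1}$. Let $Z_cv=(z_1,\dots,z_{L+1})$, let $F_cv$ be the $k$-th logit, and let $\Gamma_cv=\nabla_\theta F_cv$. All three maps are linear in $v$.

A *code* is a list $q=(q_c)$ of vectors in $\mathbb R^{d+1}$, one per cell. Define
$$\Gamma q=\sum_c\Gamma_cq_c,\qquad\|v\|_c=\max\{\|v\|_\infty,\|Z_cv\|_\infty\},\qquad\|q\|_*=\sum_c\|q_c\|_c.$$

> **Lemma 4.1 (Code of an example).** Every valid example has an explicit code $q(x,y)$, linear in $r$ for fixed $x$, such that $g(x,y)=\Gamma q(x,y)$. If $x$ is moderate, then
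> $$\|q(x,y)\|_*\le CD\min\{1,\ell(x,y)\},\qquad D:=Tm^{L+1/2}.$$

The proof is in Appendix A. The example itself may have any activation pattern. We write $q(\mathcal B)$ for the sum of the codes in a batch.

### 4.2 Forging with Perturbations on Decoys

The proofs for this section are in Appendix B. Running times refer to rational inputs, or to real inputs that can be evaluated to any requested precision in polynomial time.

> **Theorem 4.2 (Realization of a code by valid examples).** In Setting 3.3, let $q$ be any code, and let $X_1,\dots,X_N$ be any decoys, where
> $$N\ge C_0\left(\frac{\|q\|_*}{\rho}+\frac{MT}{\rho^2}\right).\tag{3}$$
> A randomized algorithm finds, in expected polynomial time, valid examples $(\hat x_n,\hat y_n)$ such that $\|\hat x_n-X_n\|_\infty\le\alpha$ for all $n$ and
> $$\Big\|\frac1N\sum_{n=1}^Ng(\hat x_n,\hat y_n)-\frac1N\Gamma q\Big\|\le\varepsilon.$$

The first term of Ineq. (3) provides enough examples for a small perturbation to accumulate to the target. The second pays for cancelling the decoys and for precision.

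> **Corollary 4.3 (Replacement of a whole batch).** In Setting 3.3, let $\mathcal B$ be a valid batch of size $N\ge2C_0MT/\rho^2$ with $\|q(\mathcal B)\|_*\le\rho N/(2C_0)$. Take any $N$ decoys at $\ell_\infty$ distance more than $\alpha$ from all inputs of $\mathcal B$. In expected polynomial time, they can be perturbed by at most $\alpha$ per pixel into a valid $\varepsilon$-forgery that shares no input with $\mathcal B$.

**Size condition.** By Lemma 4.1, the condition on $q(\mathcal B)$ holds if the inputs are moderate and the average loss is at most $\rho/(CC_0D)$. It can also hold through cancellation. For logistic regression with average gradient $\bar g$, it reads
$$\max\{\|\bar g\|_\infty,|\langle\theta,\bar g\rangle|\}\le\rho/(2C_0).$$
This threshold is a constant, independent of $d$ and $\varepsilon$.

**Precision.** For fixed $\rho$, the required batch size is $O(M\ln(d/\varepsilon))$. The error thus decays exponentially in $N/M$ until it reaches the limit set by Ineq. (1). Suppose that the log stores the exact update rounded to finite precision. Once the error in the update is smaller than its distance to the nearest rounding boundary, the forged checkpoint has the same bits as the true one.

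### 4.3 Forging Random Batches

Early in training, the size condition may fail. Fresh natural data can then supply most of the gradient, and perturbed decoys supply the remainder. The proof is in Appendix C.

> **Theorem 4.4 (Replacement of a random batch).** In Setting 3.3, let $\mathcal P$ be a distribution on valid examples with moderate inputs. Suppose that, for some $\tau>0$, either
>
> (i) every label has conditional probability at least $\tau$ given the input, or
>
> (ii) an example has loss at most $\rho/(C_1D)$ with probability at least $\tau$.
>
> Let $\mathcal B$ and $\mathcal B'$ be independent i.i.d. samples from $\mathcal P$ of size $N\ge C_1M^2D^2T/(\tau^2\rho^4)$. An algorithm that receives $\mathcal B$, $\mathcal B'$, and any $N$ decoys does the following in expected polynomial time, with probability at least $1-e^{-T}$. It replaces at most $C_1MD\sqrt{NT}/\rho^2$ members of $\mathcal B'$ by valid $\alpha$-perturbations of decoys. The resulting batch has average gradient within $\varepsilon$ of that of $\mathcal B$.

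The forger does not need to know $\mathcal P$. The checkpoint is fixed before the batches are drawn, as in single-pass SGD. For logistic regression with constant $\tau$ and $\rho$, a batch of size $O(\ln^3(d/\varepsilon))$ suffices. In case (i), this holds however large the loss is.

### 4.4 Limits of Forging

The proofs for this section are in Appendix D.

> **Proposition 4.5 (Necessary batch size).** Suppose that Assumption 3.1 holds. Let $L=0$, or let $L=K=1$ with all output weights at least $1/d$ in absolute value. Suppose that, for every code with $\|q\|_*\le\gamma N$, some valid batch of size $N$ has average gradient within $\varepsilon$ of $\Gamma q/N$. Then
> $$N\ge\frac{M}{4\ln(Q+1)}\ln\frac{\gamma}{Cd^3\varepsilon}.$$

For these models, with constant $Q$ and $\rho$, large $d$, and $\varepsilon\le d^{-4}$, the term $MT$ in Theorem 4.2 is optimal up to a constant factor.

> **Proposition 4.6 (No forgery with zero error).** Consider logistic regression with rational parameters, in exact real arithmetic. Let $\mathcal B=\{(x_n,y_n)\}$ be a valid batch whose values $|f(x_n)|$ are distinct and nonzero. Any valid batch with the same size and gradient has the same inputs. If the $\tilde x_n$ are linearly independent, it also has the same labels.

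For such batches, the exact version of the conjecture holds only because no solution exists. This gives no security to a verifier with limited precision, since Corollary 4.3 and Theorem 4.4 do not exclude these batches.

## 5 Conclusion and Limitation

Valid pixels and one-hot labels do not make data forging hard. For high-dimensional logistic regression and fixed-depth ReLU networks, adversarial perturbations of unrelated images reproduce a gradient to exponential precision in polynomial time.

The results are asymptotic. We did not optimize the constants or run experiments. The input dimension must be large relative to the width, the batch size grows exponentially with the depth, and convolutional networks are not covered. The labels on the decoys are valid but need not match their content, so a verifier who inspects semantics could notice them. Finally, each step is forged separately, as in the game of Suliman et al. (2025). We do not construct one forged dataset that can be reused over many epochs.

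## References

- T. Baluta, I. Nikolić, R. Jain, D. Aggarwal, P. Saxena. Unforgeability in stochastic gradient descent. *CCS*, 2023.
- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- W. Bouaziz, E.-M. El-Mhamdi, N. Usunier. Inverting gradient attacks makes powerful data poisoning. arXiv:2410.21453, 2024.
- I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Transactions on Information Theory*, 2006.
- R. Dixit, Y. Hui, R. Saab. The measure of deception: An analysis of data forging in machine unlearning. arXiv:2509.05865, 2025.
- S. Farhadkhani, R. Guerraoui, L.-N. Hoang, O. Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. *ICML*, 2022.
- J. Geiping et al. Witches' brew: Industrial scale data poisoning via gradient matching. *ICLR*, 2021.
- I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
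- A. Ilyas et al. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019.
- H. Jia et al. Proof-of-learning: Definitions and practice. *IEEE S&P*, 2021.
- Z. Kong, A. Roy Chowdhury, K. Chaudhuri. Can membership inferencing be refuted? arXiv preprint, 2023.
- S. Kumano, H. Kera, T. Yamasaki. Theoretical understanding of learning from adversarial perturbations. *ICLR*, 2024.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Multi-step data forging and sequential auditing for machine unlearning. arXiv:2612.23851, 2026.
- S. Sabour, Y. Cao, F. Faghri, D. Fleet. Adversarial manipulation of deep representations. *ICLR*, 2016.
- M. Suliman, A. Halimi, S. R. Kadhe, N. Baracaldo, D. Leith. Towards a re-evaluation of data forging attacks in practice. *USENIX Security*, 2025. arXiv:2411.05658.
- A. Thudi, H. Jia, I. Shumailov, N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*, 2022.
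- R. Zhang, J. Liu, Y. Ding, Z. Wang, Q. Wu, K. Ren. "Adversarial examples" for proof-of-learning. *IEEE S&P*, 2022.

## A Proofs of Results in Sections 3.1 and 4.1

**Proof of Proposition 3.2.** Let $G$ be an $n\times k$ standard Gaussian matrix. We use two standard facts. A $\Lambda$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. Also, $\mathbb E\|G\|\le\sqrt n+\sqrt k$.

Suppose that $n\ge400k$, and consider
$$\sup_{\|v\|=1}\Big(\frac n{\sqrt{2\pi}}-\sum_i\max\{(Gv)_i,0\}\Big).$$
By symmetrization and contraction (Ledoux and Talagrand, 1991), its mean is at most $2\sqrt{nk}\le n/10$. It is $\sqrt n$-Lipschitz in $G$. Hence, except with probability $2e^{-n/200}$,
$$\sum_i\max\{(Gv)_i,0\}\ge0.198n\quad\text{for all unit }v,\qquad\|G\|\le3\sqrt n\le0.15n.$$
Apply this to $G=\sqrt{m_{l-1}}(W_l^0)^\top$ for each $l$. All weight matrices in the stated neighborhood then have norm at most $4$.

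For (c), put $n=m_l$. Omitting one summand costs at most $0.15\sqrt n$, and moving the weights costs at most $0.005\sqrt n$. At least $0.043\sqrt n\ge\sqrt n/25$ remains.

For (b), using both $v$ and $-v$ gives $\|W_1^\top v\|_1\ge(0.396-0.01)\sqrt d\ge\sqrt m/\omega$. A fixed set of $m$ columns of $W_1^0$ has norm above $(2\sqrt m+2\sqrt{m\ln d})/\sqrt d$ with probability at most $d^{-2m}$. There are at most $d^m$ such sets. Moving the weights adds at most $\sqrt{m/d}/100$, so all these norms are at most $\omega$. ∎

**Proof of Lemma 4.1.** Let $s_l$ be the gates of $x$. Put $\pi_{l,j}=1-s_{l,j}$ for $j\ge1$ and $\pi_{l,0}=1-\sum_{j\ge1}\pi_{l,j}$. Then
$$s_l=\sum_{j=0}^{m_l}\pi_{l,j}(\mathbf 1-e_j),\qquad\sum_j\pi_{l,j}=1,\qquad\sum_j|\pi_{l,j}|\le2m_l.$$
With frozen gates, $\nabla_\theta f_k(x)$ is affine in each $s_l$ separately. Expanding in each layer gives $g(x,y)=\Gamma q(x,y)$ with
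$$q_{(k,j_1,\dots,j_L)}(x,y)=r_k\prod_{l=1}^L\pi_{l,j_l}\;\tilde x.$$
For any frozen gates, $\|z_{l+1}\|\le\beta\|z_l\|+\beta\sqrt m$. Thus a moderate $x$ has $\|\tilde x\|_c\le CT\sqrt m$ in every cell. Finally, $\|r\|_1\le2(1-p_y)\le2\min\{1,\ell\}$. ∎

Each column of $W_1$ has norm at most $\beta$, and the backpropagated derivatives of a logit have norm at most $\beta^L$. The same recursion therefore gives, for every $v\in\mathbb R^{d+1}$,
$$\|v\|_c\le Cd\|v\|_\infty,\qquad\|\Gamma_cv\|\le Cd\|v\|_\infty.\tag{A1}$$

## B Proofs of Theorems in Section 4.2

The proof has four steps:

1. We move a decoy into a prescribed cell, with a prescribed margin.
2. We round an input to the grid while barely changing its hidden state.
3. We make one pair of decoys deliver a requested vector, up to a smaller error.
4. We pass these errors along a chain of pairs with decreasing weights.

In the first three steps, fix a cell $c=(k,j_1,\dots,j_L)$ and write $Z=Z_c$ and $F=F_c$. We use the seminorm
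$$|v|_\circ:=\max\{|v_{d+1}|,\|Zv\|_\infty\}\le\|v\|_c.$$
Since $Fv$ is an entry of $Zv$, we have $|Fv|\le|v|_\circ$. Generic constants $C$ never depend on the numbered constants.

> **Lemma B.1 (Control of gates and margin).** There is an affine map $\zeta$ on $[-T-1,T+1]$ and, for each decoy $X$, an affine map $x_X$ on the same interval, such that:
>
> (a) $Z\tilde x_X(u)=\zeta(u)$, $\|\zeta(u)\|_\infty\le CT$, and $\|x_X(u)-X\|_\infty\le CT\omega$.
>
> (b) Each hidden entry of $\zeta(u)$ is at least $T$ if its gate is on and at most $-T$ if its gate is off. The $k$-th logit is $u$, and the other $K-1$ logits are $-2T$.
>
> (c) $\|\tilde x_X(u)-\tilde x_X(u')\|_c\le C|u-u'|$.

*Proof.* A compact convex set contains the centered ball of radius $R$ if its support function is at least $R$ on all unit vectors. Let $\mathbb B$ be the unit ball. Assumption 3.1(b) and (c) give
$$\{W_1\delta:\|\delta\|_\infty\le1,\ \operatorname{supp}\delta\subseteq I\}\supseteq(\sqrt m/\omega)\,\mathbb B,\tag{A2}$$
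$$\{W_{l+1}\delta:\delta\in[0,1]^{m_l},\ \delta_j=0\}\supseteq(\sqrt{m_l}/\beta)\,\mathbb B\quad\text{for each }j.\tag{A3}$$

First let $u=\pm(T+1)$. Define $z_{L+1}$ as in (b), and work backward. Suppose that $\|z_{l+1}\|_\infty\le CT$. The vector $z_{l+1}-b_{l+1}-TW_{l+1}s_l$ has norm at most $CT\sqrt{m_l}$. By (A3), it equals $W_{l+1}\delta$ for some $\delta\in[0,CT]^{m_l}$ that vanishes where the gate is off. Set $z_{l,i}=T+\delta_i$ where the gate is on, and $z_{l,i}=-T$ where it is off. This $z_l$ produces $z_{l+1}$.

At the end, $\|z_1-W_1X-b_1\|\le CT\sqrt m$ because $X$ is moderate. By (A2), a perturbation of at most $CT\omega$ per pixel produces $z_1$. Each of these choices is a linear program, and only the last depends on $X$.

Now interpolate affinely between the two endpoints. This preserves (a) and (b). Dividing the bounds in (a) by the length of the interval gives (c). ∎

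We say that $x$ *lies in the cell* if $\|Z\tilde x-\zeta(u)\|_\infty\le T/2$ for some $u$. By induction over the layers, its true gates then equal the frozen ones. In particular, $f_k(x)=F\tilde x$, and the other $K-1$ logits are at most $-T$.

> **Lemma B.2 (Rounding).** Let $\xi:=C\omega\sqrt{\ln(2m)}$ for a sufficiently large $C$. For any $x\in\mathbb R^d$, one can find in expected polynomial time a point $\hat x\in Q^{-1}\mathbb Z^d$ with
> $$\|\hat x-x\|_\infty\le1/Q+\xi,\qquad|(\hat x-x,0)|_\circ\le\xi.$$

*Proof.* Consider the following walk on a set of pixels. While more than $m$ of them are off the grid, choose a nonzero vector in $\ker W_1$ supported on those pixels. Move along it until one of them first reaches the grid. The walk preserves $W_1x$, and no pixel leaves its grid interval.

Run the walk outside $I$, and round the at most $m$ remaining pixels there to endpoints of their intervals. This changes $W_1x$ by at most $\beta\sqrt m$. By (A2), we can undo the change by moving each pixel in $I$ by at most $\beta\omega$.

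Next run the walk on $I$. Round the at most $m$ remaining pixels to endpoints of their intervals, independently and without bias. Only this last step changes $W_1x$ from its original value. By Assumption 3.1(b) and (c), each entry of $Z(\hat x-x,0)$ is a linear form in these rounding errors, with coefficient norm at most $\beta^L\omega$. There are at most $(L+1)m$ entries. By Hoeffding's inequality, all have absolute value at most $\xi$ with probability at least $1/2$. Repeat the last step until this holds. ∎

Put $a:=\rho/C_2$. We choose $C_2$ large first, and then $C_0$ large. By Ineq. (1), the bounds
$$a\le1/1100,\qquad Ca\le\rho/4,\qquad CT\xi\le a/6\tag{A4}$$
then hold for each of the finitely many constants $C$ below. Since $\omega\le\xi$, we also have $x_X(u)\in[0,1]^d$.

The *contribution* of a pair of inputs is
$$P(x^+,x^-):=\lambda(-F\tilde x^+)\,\tilde x^+-\lambda(F\tilde x^-)\,\tilde x^-.$$
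We will give label $0$ to $x^+$ and label $k$ to $x^-$.

> **Lemma B.3 (One pair).** Let $X^\pm$ be decoys, $u\in\{0,\dots,T\}$, and $\lambda=\lambda(u)$. Define the nominal contribution $P^0:=\lambda\big(\tilde x_{X^+}(-u)-\tilde x_{X^-}(u)\big)$. Suppose that a request $v\in\mathbb R^{d+1}$ satisfies
> $$|v|_\circ\le a\lambda,\qquad\|v\|_\infty\le(5.8/Q+a)\lambda.\tag{A5}$$
> Then one can find valid inputs $\hat x^\pm$ that lie in the cell and satisfy $\|\hat x^\pm-X^\pm\|_\infty\le\alpha$. Their error $E:=P^0+v-P(\hat x^+,\hat x^-)$ satisfies
> $$|E|_\circ\le a\lambda/6,\qquad\|E\|_\infty\le(2.1/Q+a/6)\lambda.\tag{A6}$$

*Proof.* *(Choice of weights.)* Let $U(\mu)=\ln((1-\mu)/\mu)$ be the inverse of $\lambda(\cdot)$, and let $h(\mu)=\mu U(\mu)$. On $J=[0.98\lambda,1.02\lambda]$ we have $|U'|\le3/\lambda$, so $|U-u|\le0.1$. Moreover,
$$h'=U-1-e^{-U}.$$
On $J$, this lies in $[-2.3,-1.8]$ if $u=0$, in $[-0.6,-0.2]$ if $u=1$, and in $[u-1.25,u]$ if $u\ge2$. Thus $h'$ has constant sign on $J$, and
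$$(1+u)/10\le|h'|\le3(1+u).$$

For $|t|\le20a\lambda$, put $\lambda^\pm=\lambda+t\pm v_{d+1}/2$. Then $|\lambda^\pm-\lambda|\le21a\lambda$, so $\lambda^\pm\in J$. Define
$$\psi(t)=h(\lambda^+)+h(\lambda^-)-2h(\lambda)+Fv.$$
We have $|\psi(0)|\le4(1+u)a\lambda$. The derivative $\psi'$ has constant sign and magnitude at least $(1+u)/5$. Hence $\psi$ has a root with $|t|\le20a\lambda$. Fix this root and put $u^\pm=U(\lambda^\pm)$, so that $|u^\pm-u|\le63a$.

*(Common perturbation.)* Let
$$V=P^0+v-\lambda^+\tilde x_{X^+}(-u^+)+\lambda^-\tilde x_{X^-}(u^-).$$
Its last coordinate is $v_{d+1}-\lambda^++\lambda^-=0$, and $FV=\psi(t)=0$. As in Eq. (2), define
$$(\eta,0)=\frac V{\lambda^++\lambda^-},\qquad x^+=x_{X^+}(-u^+)+\eta,\qquad x^-=x_{X^-}(u^-)-\eta.$$
Since $F(\eta,0)=0$, the perturbation leaves both weights unchanged. Therefore $P(x^+,x^-)=P^0+v$ exactly.

By Lemma B.1 and the bounds on $\lambda^\pm$ and $u^\pm$, we have $\|V-v\|_\infty\le Ca\lambda$ and $|V-v|_\circ\le CTa\lambda$. Since $\lambda^++\lambda^-\ge1.96\lambda$,
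$$\|\eta\|_\infty\le3/Q+Ca,\qquad|(\eta,0)|_\circ\le CTa.$$

*(Rounding.)* Apply Lemma B.2 to $x^\pm$. By (A4),
$$\|\hat x^\pm-X^\pm\|_\infty\le CT\omega+(3/Q+Ca)+(1/Q+\xi)\le\alpha.$$
Thus $\hat x^\pm\in[0,1]^d$, and both inputs are valid. They lie in the cell because $CTa+\xi\le T/2$.

Let $\hat\lambda^\pm$ be the weights after rounding. The margins move by at most $\xi$, and $|(\ln\lambda(\cdot))'|\le1$. Hence $|\hat\lambda^\pm-\lambda^\pm|\le3\xi\lambda$. Up to sign, each input contributes to $E$ the vector
$$\lambda^\pm(\hat x^\pm-x^\pm,0)+(\hat\lambda^\pm-\lambda^\pm)(\hat x^\pm,1).$$
It follows that $\|E\|_\infty\le(2.04/Q+C\xi)\lambda$ and $|E|_\circ\le CT\xi\lambda$. Now (A4) gives (A6). ∎

**Proof of Theorem 4.2.** *(Allocation.)* Give each cell $c$ a list of $n_c+T$ pairs of decoys, where
$$n_c\ge C(\|q_c\|_c/a+T/a^2)$$
for a sufficiently large $C$. Ineq. (3) provides enough decoys if $C_0$ is large. Increase some $n_c$ so that at most one decoy is unused.

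Fix a cell and write $n=n_c$. Assign margin $u=0$ to its first $n$ pairs and margins $1,\dots,T$ to the rest. Let $P_i^0$ be the nominal contribution of pair $i$.

*(Cancellation of decoys.)* For $i\le n$, the two points $x_{X^\pm}(0)$ have the same state $\zeta(0)$, so $|P_i^0|_\circ=0$. The entries of $P_i^0$ lie in $[-1/2,1/2]$, and swapping the two decoys negates it. Swap independently at random. By Hoeffding's inequality,
$$\Big\|\sum_{i\le n}P_i^0\Big\|_c\le\sqrt{nT}$$
except with probability $2de^{-2T}\le1/2$. Repeat until this holds.

The remaining nominal contributions have total norm at most $CT\sum_{u\ge1}\lambda(u)\le CT$. Hence
$$\bar v:=\frac1n\Big(q_c-\sum_{i=1}^{n+T}P_i^0\Big)\quad\text{satisfies}\quad\|\bar v\|_c\le\frac{\|q_c\|_c+CT}n+\sqrt{\frac Tn}\le\frac a4.$$

*(Error feedback.)* Put $E_0=0$. Apply Lemma B.3 to the pairs in order, with requests
$$v_i=E_{i-1}+\mathbb 1[i\le n]\,\bar v,$$
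and let $E_i$ be the resulting errors.

We check (A5) by induction. The nominal weights satisfy $\lambda_{i-1}\le e\lambda_i$. Since $2.1e<5.8$ and $e/6<1/2$, (A6) gives
$$|E_{i-1}|_\circ\le a\lambda_i/2,\qquad\|E_{i-1}\|_\infty\le(5.8/Q+a/2)\lambda_i.$$
For $i\le n$, we have $\lambda_i=1/2$, so $\|\bar v\|_c\le a\lambda_i/2$. Thus (A5) holds for every pair.

The errors telescope:
$$\sum_iP(\hat x_i^+,\hat x_i^-)=\sum_iP_i^0+n\bar v-E_{n+T}=q_c-E_{n+T},\qquad\|E_{n+T}\|_\infty\le Ce^{-T}.$$

*(From contributions to gradients.)* Give label $0$ to each $\hat x_i^+$ and label $k$ to each $\hat x_i^-$. For an input in the cell, the classes other than $0$ and $k$ have total probability at most $Ke^{-T}$. Also, $|p_k-\lambda(-f_k)|\le Ke^{-T}$. The vector $r$ is therefore within $2Ke^{-T}$ in $\ell_1$ of $\lambda(-f_k)e_k$ for label $0$, and of $-\lambda(f_k)e_k$ for label $k$. By (A1),
$$\|g(\hat x_i^+,0)+g(\hat x_i^-,k)-\Gamma_cP(\hat x_i^+,\hat x_i^-)\|\le CKde^{-T}.$$

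If a decoy $X$ is unused, round $x_X(-T)$ in any cell and give it label $0$. The result is valid, is within $\alpha$ of $X$, and has a gradient of norm at most $CKde^{-T}$.

Sum over all cells, and apply (A1) to the final errors. Since $M\le N$ and $K\le d$, the total error is at most $CNd^2e^{-T}\le N\varepsilon$.

*(Running time.)* The algorithm solves polynomially many linear programs and linear systems. It finds each root of $\psi$ by bisection. Each random trial succeeds with probability at least $1/2$.

Exact real arithmetic is not needed. By (A1), replacing $x^\pm$ before rounding by rational approximations within $\xi/(Cd)$ at most doubles $\xi$. Assumption 3.1(b) forces $\omega\ge d^{-1/2}$. Each request is an explicit function of $q$, the nominal contributions, and the earlier grid points, so numerical errors do not accumulate. Finally, $|\psi'|\ge1/5$ and $\lambda\ge e^{-T}/2$. Polynomially many bits therefore suffice. ∎

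**Proof of Corollary 4.3.** The hypotheses imply Ineq. (3) for $q=q(\mathcal B)$. Apply Theorem 4.2 and Lemma 4.1. Every output is within $\alpha$ of its decoy, so it is not an input of $\mathcal B$. ∎

## C Proof of the Theorem in Section 4.3

**Proof of Theorem 4.4.** *(Concentration.)* The norm $\|\cdot\|_*$ is a sum of $M$ maxima, each over at most $Cd$ linear functionals, and $CMd\le e^{CT}$. Consider a sum of $N$ independent centered random codes, each of norm at most $CD$. By Hoeffding's inequality and a union bound, its norm is at most
$$\Delta:=CMD\sqrt{NT}$$
except with probability $e^{-T}/6$. We use this three times. The first use, with Lemma 4.1, gives $\|q(\mathcal B)-q(\mathcal B')\|_*\le\Delta$.

*(A subset that contributes little.)* Put $R=16C_0\Delta/\rho^2$. If $C_1$ is large, then $R\le\tau N/2$. Let $q_1',\dots,q_N'$ be the codes of the examples in $\mathcal B'$. We claim that, with high probability, some $\kappa\in[0,1]^N$ satisfies
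$$\sum_n\kappa_n=R,\qquad\Big\|\sum_n\kappa_nq_n'\Big\|_*\le\Delta+\frac{\rho R}{4C_0}.\tag{A7}$$

In case (i), $\mathcal P(y\mid x)\ge\tau p_y(x)$. We may therefore generate each label using an independent Bernoulli$(\tau)$ variable $\chi_n$, and draw it from $p(x)$ when $\chi_n=1$. For such a label, $\mathbb E[r\mid x]=0$. The code is linear in $r$, so $\chi_nq_n'$ is centered. The second use of concentration gives $\|\sum_n\chi_nq_n'\|_*\le\Delta$.

In case (ii), let $\chi_n$ indicate that the loss is at most $\rho/(C_1D)$. If $C_1$ is large, Lemma 4.1 gives $\|q_n'\|_*\le\rho/(4C_0)$ whenever $\chi_n=1$.

In both cases, $\sum_n\chi_n\ge\tau N/2$ except with probability $e^{-\tau N/8}$. Then $\kappa=R\chi/\sum_n\chi_n$ satisfies (A7). The algorithm need not observe $\chi$, because (A7) is a linear program of polynomial size.

*(Replacement.)* Given a solution $\kappa$, put the $n$-th example of $\mathcal B'$ into a set $\mathcal S$ independently with probability $\kappa_n$. Except with probability $2e^{-R/8}$, we have $R/2\le|\mathcal S|\le2R$. The third use of concentration gives $\|q(\mathcal S)-\sum_n\kappa_nq_n'\|_*\le\Delta$. Hence
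$$q^*:=q(\mathcal B)-q(\mathcal B')+q(\mathcal S)\quad\text{satisfies}\quad\|q^*\|_*\le3\Delta+\frac{\rho R}{4C_0}.$$
Since $\Delta\ge MT$,
$$C_0\left(\frac{\|q^*\|_*}\rho+\frac{MT}{\rho^2}\right)\le\frac{4C_0\Delta}{\rho^2}+\frac R4=\frac R2\le|\mathcal S|.$$

Theorem 4.2 now realizes $q^*$ with $|\mathcal S|$ perturbed decoys. Substituting them for $\mathcal S$ gives a gradient sum within $|\mathcal S|\varepsilon\le N\varepsilon$ of $\Gamma q(\mathcal B)$. The number of replaced examples is at most $2R\le C_1MD\sqrt{NT}/\rho^2$. Since $\tau N\ge R\ge256T$, the failure probabilities sum to at most $e^{-T}$. ∎

## D Proofs of Propositions in Section 4.4

**Proof of Proposition 4.5.** Let $G\in\mathbb R^{m\times(d+1)}$ have rows $G_j$. We construct a code whose gradient with respect to $(W_1,b_1)$ is $G$. If $L=0$, take $q_j=G_j$. If $L=K=1$ and the output weights are $w_j$, take
$$q_{(1,0)}=\sum_jG_j/w_j,\qquad q_{(1,j)}=-G_j/w_j.$$
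In both cases, (A1) gives $\|q\|_*\le Cd^3\|G\|_F$.

The $\varepsilon$-balls around the first-layer average gradients of valid batches therefore cover a ball of radius $\gamma/(Cd^3)$ in dimension $m(d+1)$. There are at most $((K+1)(Q+1)^d)^N\le(Q+1)^{2Nd}$ valid batches. Comparing volumes gives
$$2Nd\ln(Q+1)\ge m(d+1)\ln\frac\gamma{Cd^3\varepsilon}.$$
The claim follows from $M\le2m$. ∎

**Proof of Proposition 4.6.** Choose a positive integer $R$ such that $Rf(x)$ is an integer for every valid $x$. The number $t=e^{1/R}$ is transcendental. For $j\ge0$, put $\phi_j=1/2-1/(1+t^j)$. If $Rf(x)=j$, then
$$g(x,y)=\big(1/2-y+\operatorname{sgn}(j)\,\phi_{|j|}\big)\,\tilde x.$$

The rational functions $1$ and $1/(1+s^j)$, $j\ge1$, are linearly independent. Indeed, in any finite collection, only the one with the largest $j$ has a pole at $s=e^{i\pi/j}$. Since $t$ is transcendental, the numbers $1,\phi_1,\phi_2,\dots$ are linearly independent over $\mathbb Q$.

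All inputs are rational. Two batches with equal gradient sums must therefore agree, for each $j\ge1$, on
$$\sum_{n:\,R|f(x_n)|=j}\operatorname{sgn}(f(x_n))\,\tilde x_n.$$
For $\mathcal B$, exactly $|\mathcal B|$ of these sums are nonzero, and each has one term. A batch of the same size must then have exactly one example for each of these values of $j$. The last coordinate determines the sign, and the other coordinates determine the input.

With the inputs matched, equality of the gradients reduces to $\sum_n(y_n-y_n')\tilde x_n=0$. Linear independence gives $y_n=y_n'$ for all $n$. ∎
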